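# On a direct proof of the $O(1/k^2)$ rate of the accelerated augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Yuan proved an $O(1/k^2)$ bound on the Lagrangian residual of an accelerated augmented Lagrangian method (ALM) for convex minimization with linear equality constraints. The subproblems are solved exactly, and the penalty matrices are positive definite and nondecreasing. We give a short proof of their theorem, with the same constant. It evaluates the Lagrange function along the multiplier recursion, sums, and completes a square. No potential function or estimate sequence is constructed, and the solution enters only in the last step. When a saddle point exists, the same computation gives $O(1/k^2)$ bounds on the infeasibility and the objective error of a weighted average of the primal iterates.

**Keywords.** Convex programming, augmented Lagrangian method, acceleration, iteration-complexity.

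## 1 Introduction

The augmented Lagrangian method (ALM) of Hestenes [8] and Powell [12] is a standard tool for constrained optimization. We consider it for the problem

$$\min\{f(x)\mid Ax=b,\ x\in\mathcal X\},\tag{1.1}$$

where $f:\Re^n\to\Re$ is convex, $A\in\Re^{m\times n}$, $b\in\Re^m$, and $\mathcal X\subseteq\Re^n$ is nonempty, closed and convex. The Lagrange function is

$$L(x,\lambda)=f(x)-\lambda^T(Ax-b),\tag{1.2}$$

and the dual problem is

$$\max\{L(x,\lambda)\mid \lambda\in\Re^m,\ x\text{ minimizes }L(\cdot,\lambda)\text{ over }\mathcal X\}.\tag{1.3}$$

For differentiable $f$, the constraint in (1.3) is equivalent to the variational inequality used in [7].

Let $H_1\preceq H_2\preceq\cdots$ be symmetric positive definite penalty matrices, and write $\|v\|_H^2=v^THv$. From a given $\lambda^k$, one step of ALM computes

$$\begin{cases}\tilde x^k\in\operatorname{Argmin}\{L(x,\lambda^k)+\tfrac12\|Ax-b\|_{H_k}^2\mid x\in\mathcal X\},\\[2pt] \tilde\lambda^k=\lambda^k-H_k(A\tilde x^k-b).\end{cases}\tag{1.4}$$

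As in [7], the minimum is assumed to be attained and computed exactly. The classical method continues from $\lambda^{k+1}=\tilde\lambda^k$. He and Yuan [7] instead extrapolate in the manner of Nesterov [11], and they prove that the residual in (1.3) is then $O(1/k^2)$ for differentiable $f$. Differentiability is known to be dispensable [9], and we do not assume it.

ALM is the proximal point algorithm applied to the dual [13]. For a constant scalar penalty, the method of [7] is therefore the dual form of Güler's second accelerated method [5]; see [15]. The shortest analyses known to us, for which we refer to [1, 2], introduce a potential function and verify that it decreases. The proof in [7] is of the same kind.

We show that the potential is unnecessary. The function $L(x,\cdot)$ is affine, so the recursion for the multipliers turns directly into a recursion for the values of $L$. When this recursion is summed, its quadratic terms dominate a single square.

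Several earlier ideas are close to this one.

- Adding all the inequalities first and then examining one quadratic form is the viewpoint of performance estimation [4, 10]. The doubled weights in (2.3) below appear in the optimized gradient method of Kim and Fessler [10].
- The telescoping step is the "be-the-leader" argument of online learning, which is used to study acceleration in [14].
- Gutman and Peña [6] prove a solution-free bound analogous to (3.6) for the accelerated proximal gradient method with scalar step sizes. They use an induction with convex conjugates.

Our contribution is the direct computation for the method of [7], including its variable matrix penalties. The proof relies on none of the cited results.

Section 2 states the method and two elementary properties of its iterates. Section 3 proves the theorem and compares the argument with the potential proofs. Section 4 concludes.

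## 2 Two properties of the accelerated ALM

The method of [7] is the following.

> **The accelerated augmented Lagrangian method (AALM)**
>
> **Step 0.** Choose $\lambda^1=\tilde\lambda^0\in\Re^m$ and put $t_1=1$.
>
> **Step $k$.** Compute $(\tilde x^k,\tilde\lambda^k)$ by (1.4), and put
>
> $$t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}{2},\tag{2.1a}$$
>
> $$\lambda^{k+1}=\tilde\lambda^k+\frac{t_k-1}{t_{k+1}}(\tilde\lambda^k-\tilde\lambda^{k-1})+\frac{t_k}{t_{k+1}}(\tilde\lambda^k-\lambda^k).\tag{2.1b}$$

With $t_0=0$, rule (2.1a) gives $t_j(t_j-1)=t_{j-1}^2$ and $t_j\ge t_{j-1}+\frac12$ for all $j\ge1$. Since $t_1=1$, it follows that

$$t_1+\cdots+t_k=t_k^2\qquad\text{and}\qquad t_k\ge\frac{k+1}{2}.\tag{2.2}$$

The first property is the classical dual feasibility of an ALM step [13].

**Lemma 2.1.** *The point $\tilde x^j$ minimizes $L(\cdot,\tilde\lambda^j)$ over $\mathcal X$.*

**Proof.** The objective in (1.4) differs from $L(x,\tilde\lambda^j)$ by $(\tilde\lambda^j-\lambda^j)^T(Ax-b)+\frac12\|Ax-b\|_{H_j}^2$. The gradient of this quadratic at $\tilde x^j$ is $A^T\big(\tilde\lambda^j-\lambda^j+H_j(A\tilde x^j-b)\big)=0$. The two convex functions thus have the same directional derivatives at $\tilde x^j$. As $\tilde x^j$ minimizes one of them over $\mathcal X$, it minimizes the other. $\square$

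The second property is the extrapolation rule in summed form. Put

$$r^j:=t_j(A\tilde x^j-b)\qquad\text{and}\qquad w^j:=H_jr^j+2\sum_{i<j}H_ir^i.\tag{2.3}$$

**Lemma 2.2.** *For all $j\ge1$, the multipliers of AALM satisfy*

$$t_j\tilde\lambda^j=(t_j-1)\tilde\lambda^{j-1}+\lambda^1-w^j.\tag{2.4}$$

**Proof.** Let $z^j=t_j\lambda^j-(t_j-1)\tilde\lambda^{j-1}$, so that $z^1=\lambda^1$. Multiplied by $t_{j+1}$, rule (2.1b) reads

$$z^{j+1}=z^j+2t_j(\tilde\lambda^j-\lambda^j)=z^j-2H_jr^j.$$

Hence $t_j\tilde\lambda^j-(t_j-1)\tilde\lambda^{j-1}=z^j-H_jr^j=\lambda^1-w^j$. $\square$

## 3 The complexity of the accelerated ALM

The following statement contains Theorem 3.6 of [7].

**Theorem 3.1.** *Let $(\tilde x^k,\tilde\lambda^k)$ be generated by AALM under the assumptions of Section 1. Let $(x^*,\lambda^*)$ be any feasible pair of (1.3), in particular any solution. Then, for all $k\ge1$,*

$$L(x^*,\lambda^*)-L(\tilde x^k,\tilde\lambda^k)\le\frac{\|\lambda^1-\lambda^*\|_{H_1^{-1}}^2}{4t_k^2}\le\frac{\|\lambda^1-\lambda^*\|_{H_1^{-1}}^2}{(k+1)^2}.\tag{3.1}$$

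**Proof.** Insert (2.4) into $t_jL(\tilde x^j,\tilde\lambda^j)=t_jf(\tilde x^j)-(t_j\tilde\lambda^j)^T(A\tilde x^j-b)$ and multiply by $t_j$. This gives the identity

$$t_j^2L(\tilde x^j,\tilde\lambda^j)=t_{j-1}^2L(\tilde x^j,\tilde\lambda^{j-1})+t_jL(\tilde x^j,\lambda^1)+(w^j)^Tr^j.$$

The first term on the right vanishes for $j=1$. For $j\ge2$ it is at least $t_{j-1}^2L(\tilde x^{j-1},\tilde\lambda^{j-1})$, by Lemma 2.1. Summing over $j=1,\dots,k$, we get

$$t_k^2L(\tilde x^k,\tilde\lambda^k)\ge\sum_{j=1}^kt_jL(\tilde x^j,\lambda^1)+\sum_{j=1}^k(w^j)^Tr^j.\tag{3.2}$$

Let $s^i=r^i+\cdots+r^k$ and $s^{k+1}=0$. Collecting the terms that contain $H_i$ and using $H_i\preceq H_{i+1}$, we find

$$\sum_{j=1}^k(w^j)^Tr^j=\sum_{i=1}^k(r^i)^TH_i(r^i+2s^{i+1})=\sum_{i=1}^k\Big(\|s^i\|_{H_i}^2-\|s^{i+1}\|_{H_i}^2\Big)\ge\|s^1\|_{H_1}^2.\tag{3.3}$$

Finally, $x^*$ minimizes $L(\cdot,\lambda^*)$ over $\mathcal X$, so

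$$t_jL(\tilde x^j,\lambda^1)\ge t_jL(x^*,\lambda^*)-(\lambda^1-\lambda^*)^Tr^j.\tag{3.4}$$

Substituting (3.3) and (3.4) into (3.2), and using (2.2), we obtain

$$t_k^2\big(L(x^*,\lambda^*)-L(\tilde x^k,\tilde\lambda^k)\big)\le(\lambda^1-\lambda^*)^Ts^1-\|s^1\|_{H_1}^2\le\tfrac14\|\lambda^1-\lambda^*\|_{H_1^{-1}}^2.\tag{3.5}$$

The last inequality is $\|s^1-\frac12H_1^{-1}(\lambda^1-\lambda^*)\|_{H_1}^2\ge0$. Together with $t_k\ge(k+1)/2$, this proves (3.1). $\square$

Write $R=\|\lambda^1-\lambda^*\|_{H_1^{-1}}$. By (3.1), the residual is at most $\varepsilon$ as soon as $k+1\ge R/\sqrt\varepsilon$.

*Remark 3.2 (comparison with the potential proofs).* In our notation, the potential of [7] is

$$4t_k^2\big(L(x^*,\lambda^*)-L(\tilde x^k,\tilde\lambda^k)\big)+\|z^{k+1}-\lambda^*\|_{H_k^{-1}}^2,$$

and that of [2] is its analogue for scalar step sizes. A proof along these lines also needs Lemma 2.1 and the recursion for $z^j$. It must then do four further things:

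1. supply the potential;
2. choose weights with which to combine, at each step, a comparison with the previous iterate and a comparison with the solution;
3. rewrite the result as a difference of squared distances to $\lambda^*$ in the norm of $H_k^{-1}$;
4. pass from one norm to the next, using the fact that inversion reverses the order of positive definite matrices, which here need not commute.

Items 1 and 4 are absent from the proof above. The weights in item 2 are the coefficients of (2.4), so nothing has to be chosen. Item 3 is replaced by (3.3), which for constant $H$ is just the expansion of $\|r^1+\cdots+r^k\|_H^2$. This expansion also explains the last term of (2.1b): that term produces the factor 2 which the cross terms of the square require.

The saving is in the constructions and the algebra, and it is greatest for variable matrix penalties. The underlying comparisons are the same $2k-1$ as in the potential proofs. We therefore claim no gain in the number of active inequalities, which is one of the measures of simplicity studied in [3].

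Inequalities (3.2) and (3.3) do not involve a solution, and they also carry primal information. As noted in [15], a dual bound such as (3.1) does not by itself give the same primal rate.

**Corollary 3.3.** *In the setting of Theorem 3.1, let $\bar x^k=t_k^{-2}\sum_{j=1}^kt_j\tilde x^j$. Then*

$$L(\tilde x^k,\tilde\lambda^k)\ge L(\bar x^k,\lambda^1)+t_k^2\|A\bar x^k-b\|_{H_1}^2.\tag{3.6}$$

*If moreover $Ax^*=b$, so that $(x^*,\lambda^*)$ is a saddle point of $L$, then*

$$\|A\bar x^k-b\|_{H_1}\le\frac{4R}{(k+1)^2},\qquad |f(\bar x^k)-f(x^*)|\le\frac{4R\max\{\|\lambda^1\|_{H_1^{-1}},\|\lambda^*\|_{H_1^{-1}}\}}{(k+1)^2}.$$

**Proof.** By (2.2), $\bar x^k$ is a convex combination of points of $\mathcal X$, and $s^1=t_k^2(A\bar x^k-b)$. So (3.6) follows from (3.2), (3.3) and the convexity of $f$.

If $Ax^*=b$, Lemma 2.1 gives $L(\tilde x^k,\tilde\lambda^k)\le L(x^*,\tilde\lambda^k)=f(x^*)=L(x^*,\lambda^*)$. The left-hand side of (3.5) is then nonnegative. Hence $\|s^1\|_{H_1}\le R$, which gives the first bound.

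Also $L(\bar x^k,\lambda^1)\le f(x^*)\le L(\bar x^k,\lambda^*)$, by (3.6) and the dual feasibility of $(x^*,\lambda^*)$. That is,

$$(\lambda^*)^T(A\bar x^k-b)\le f(\bar x^k)-f(x^*)\le(\lambda^1)^T(A\bar x^k-b).$$

The second bound follows from the first by the Cauchy–Schwarz inequality. $\square$

The right-hand side of (3.6) is the augmented Lagrangian at $(\bar x^k,\lambda^1)$ with penalty matrix $2t_k^2H_1$. Thus $k$ accelerated steps reach at least the optimal value of one ALM subproblem whose penalty is $2t_k^2$ times the initial one.

*Remark 3.4 (the classical ALM).* Inequality (3.3) holds for arbitrary vectors $r^j$, and it also yields the $O(1/k)$ bound of [7, Theorem 2.5]. Let $\lambda^{j+1}=\tilde\lambda^j$, and use (2.3) with every $t_j$ replaced by $1$. For $j\ge2$, Lemma 2.1 gives

$$L(\tilde x^j,\tilde\lambda^j)=L(\tilde x^j,\tilde\lambda^{j-1})+\|r^j\|_{H_j}^2\ge L(\tilde x^{j-1},\tilde\lambda^{j-1}).$$

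Since $\tilde\lambda^j=\lambda^1-\frac12(w^j+H_jr^j)$, we also have $L(\tilde x^j,\tilde\lambda^j)\ge L(\tilde x^j,\lambda^1)+\frac12(w^j)^Tr^j$ for $j\ge1$. Summing and using (3.3) and (3.4) as before, we get

$$k\big(L(x^*,\lambda^*)-L(\tilde x^k,\tilde\lambda^k)\big)\le(\lambda^1-\lambda^*)^Ts^1-\tfrac12\|s^1\|_{H_1}^2\le\tfrac12R^2.$$

## 4 Conclusions

For exactly solved subproblems and nondecreasing positive definite penalty matrices, the $O(1/k^2)$ theorem of He and Yuan follows from one affine identity, one sum and one completed square. The same computation gives the $O(1/k)$ rate of the classical ALM. When a saddle point exists, it also gives $O(1/k^2)$ primal rates for a weighted average of the accelerated iterates. We have not treated inexact subproblems, and it would be of interest to see how their errors enter the sum (3.2).

## References

[1] A. d'Aspremont, D. Scieur and A. Taylor, *Acceleration methods*, Found. Trends Optim., 5 (2021), pp. 1–245; arXiv:2101.09545.

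[2] M. Barré, A. Taylor and F. Bach, *Principled analyses and design of first-order methods with inexact proximal operators*, Math. Program., 201 (2023), pp. 185–230; arXiv:2006.06041.

[3] D. Berg Thomsen, M. Upadhyaya, B. Goujaud, A. Dieuleveut and A. Taylor, *Finding simple proofs for first-order optimization*, arXiv:2607.08753, 2026.

[4] Y. Drori and M. Teboulle, *Performance of first-order methods for smooth convex minimization: a novel approach*, Math. Program., 145 (2014), pp. 451–482.

[5] O. Güler, *New proximal point algorithms for convex minimization*, SIAM J. Optim., 2 (1992), pp. 649–664.

[6] D. H. Gutman and J. F. Peña, *Convergence rates of proximal gradient methods via the convex conjugate*, arXiv:1801.02509, 2018.

[7] B. He and X. Yuan, *On the acceleration of augmented Lagrangian method for linearly constrained optimization*, manuscript, October 2010.

[8] M. R. Hestenes, *Multiplier and gradient methods*, J. Optim. Theory Appl., 4 (1969), pp. 303–320.

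[9] M. Kang, S. Yun, H. Woo and M. Kang, *Accelerated Bregman method for linearly constrained $\ell_1$–$\ell_2$ minimization*, J. Sci. Comput., 56 (2013), pp. 515–534.

[10] D. Kim and J. A. Fessler, *Optimized first-order methods for smooth convex minimization*, Math. Program., 159 (2016), pp. 81–107; arXiv:1406.5468.

[11] Y. E. Nesterov, *A method for solving the convex programming problem with convergence rate $O(1/k^2)$*, Dokl. Akad. Nauk SSSR, 269 (1983), pp. 543–547.

[12] M. J. D. Powell, *A method for nonlinear constraints in minimization problems*, in Optimization, R. Fletcher, ed., Academic Press, New York, 1969, pp. 283–298.

[13] R. T. Rockafellar, *Augmented Lagrangians and applications of the proximal point algorithm in convex programming*, Math. Oper. Res., 1 (1976), pp. 97–116.

[14] J.-K. Wang, J. Abernethy and K. Y. Levy, *No-regret dynamics in the Fenchel game: a unified framework for algorithmic convex optimization*, arXiv:2111.11309, 2021.

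[15] S. Yan and N. He, *Bregman augmented Lagrangian and its acceleration*, arXiv:2002.06315, 2020.
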